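# Gradient Descent Can Take Exponential Time to Train Over-parameterized Linear Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized matrix factorization with a convex loss is a standard example of a benign non-convex problem. Every second-order stationary point is globally optimal, and gradient descent with injected noise finds one in polynomial time. We ask whether the noise can be removed, and prove that it cannot. We construct least-squares problems in dimension $n$, with polynomially bounded data and condition number, on which gradient descent needs $n^{\Omega(n)}$ time to come within a constant of the optimum. For a shared linear encoder, the bound holds at every width $m\ge n$, from every initialization of norm at most $n/2$, and also for stochastic gradient descent. For a two-layer linear network with weight decay, it holds with high probability under Gaussian initialization. The obstruction is non-commutative: no such example exists for diagonal factorizations.

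## 1 Introduction

Many models score a pair of inputs by the inner product of two learned embeddings. With linear encoders, this is a matrix factorization, or equivalently a two-layer linear network. The loss is convex in the product of the factors and non-convex in the factors themselves.

Two facts are commonly used to explain why such models can be trained. If the embedding is wide enough, all second-order stationary points are globally optimal (Burer and Monteiro, 2003; Journée et al., 2010). Moreover, randomly initialized gradient descent almost surely avoids strict saddles (Lee et al., 2016).

Neither fact bounds the running time. Polynomial bounds for arbitrary data use noise added to the parameters (Ge et al., 2015; Jin et al., 2017). Du et al. (2017) showed that plain gradient descent can take exponential time on a strict-saddle function. Their function is glued together from splines and is not the loss of a learning model. On factorization problems with random or restricted-isometry data, the noise has repeatedly turned out to be unnecessary. This leaves a basic question: *Does gradient descent train an over-parameterized factorization with a convex loss in polynomial time?* Our answer is the following.

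- It does not, even for the squared loss with feature vectors that have two nonzero entries. Gradient flow and small-step gradient descent need $n^{\Omega(n)}$ time, both for a shared encoder and for two encoders with weight decay. Extra width does not help. For the shared encoder, neither does sampling noise or a small perturbation of the data.

## 2 Related Work

### Optimization of Factorized Models

The landscape of wide factorizations was analyzed by Burer and Monteiro (2003), Journée et al. (2010) and Bhojanapalli et al. (2018). Weight decay on two factors corresponds to a nuclear-norm penalty (Srebro et al., 2004).

Polynomial-time convergence without added noise is known for phase retrieval with Gaussian data (Chen et al., 2019), matrix sensing under restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021), and fully observed factorization (Ye and Du, 2021). Rates for wide linear networks that rest on a nondegenerate initialization appear in Du and Hu (2019) and Zhang and Peyré (2026). For diagonal factorizations, gradient flow is a mirror flow (Woodworth et al., 2020; Li et al., 2022), which gives a polynomial rate for every convex loss. Our result shows that this last guarantee has no matrix analogue.

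### Lower Bounds for Gradient Descent

The closest work is Du et al. (2017). We borrow their idea of a chain of saddles in which each wait lengthens the later ones. Their chain runs along coordinate axes, and Fact 2 below shows that a convex loss rules out such diagonal dynamics. A different mechanism is therefore needed.

Shamir (2019) proved a lower bound for scalar linear networks that is exponential in the depth, whereas our depth is two. Xiong et al. (2024) showed that over-parameterization can slow linear convergence to a polynomial rate, which still gives polynomial time at inverse-polynomial accuracy. Our trajectories gain one unit of rank at a time, as in Li et al. (2021). To our knowledge, no super-polynomial lower bound was known for a full-width, two-layer factorization of a convex loss.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. The all-ones vector is $\mathbf 1$, and $\operatorname{sym}A=(A+A^\top)/2$. We put $N=n-2$. Asymptotic notation refers to $N\to\infty$ and hides only absolute constants.

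### 3.2 Problem Setup

A data set consists of examples $(p_i,q_i,c_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$.

**Definition 3.1 (Models).** For $U,U_1,U_2\in\mathbb R^{n\times m}$, the shared-encoder loss and the two-encoder loss are
$$L_1(U)=\frac14\sum_i\big(p_i^\top UU^\top q_i-c_i\big)^2,$$
$$L_2(U_1,U_2)=\frac12\sum_i\big(p_i^\top U_1U_2^\top q_i-c_i\big)^2+\frac\lambda2\big(\|U_1\|_F^2+\|U_2\|_F^2\big).$$

**Remark.** The second model is the two-layer linear network $p\mapsto U_2U_1^\top p$ with weight decay. Each example reveals one linear functional of the desired output.

Gradient descent subtracts $\eta$ times the gradient from all parameters simultaneously. Stochastic gradient descent (SGD) uses the unbiased estimate given by one uniformly sampled example. Iteration $k$ takes place at *time* $k\eta$.

### 3.3 Assumptions

**Assumption 1 (Over-parameterization).** The width satisfies $m\ge n$.

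**Assumption 2 (Initialization).** Each initial factor has Frobenius norm at most $n/2$. For two encoders, we also require $\|U_1-U_2\|\le n^3\sigma_n(U_1+U_2)$ and $\sigma_n(U_1+U_2)>0$.

**Remark.** Independent $\mathcal N(0,\alpha^2/m)$ entries with any $0<\alpha\le1$ satisfy Assumption 2 with probability $1-O(1/n)$. The norm bound is Markov's inequality. For the second condition, a standard Gaussian $n\times m$ matrix has norm at most $3\sqrt m$ and least singular value at least $(\sqrt m-\sqrt{n-1})/n\ge\sqrt m/(2n^2)$ with this probability (Rudelson and Vershynin, 2009).

## 4 Main Theory

We first define the hard objective. Fix the following parameters, whose exponents we have not optimized:
$$\nu=N^{-10},\quad \delta=N^{-14},\quad \kappa=\delta^2/\nu=N^{-18},\quad a=N^{-18},$$
$$\Lambda=N^{40},\quad \omega=N^{-100},\quad K=N^{200},\quad R=N^{400}.$$
Index the coordinates by $0$ (the *anchor*), $g$ (the *gate*) and $1,\dots,N$ (the *slots*). The symbol $\bullet$ denotes all indices other than $0$. For a symmetric matrix $X$, put
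$$\tau=\frac{X_{00}}{R^2},\quad d=1-\tau,\quad \theta=\frac{X_{0g}}{R\Lambda},\quad \chi=\frac{X_{gg}}{\Lambda^2},\quad \zeta_j=\frac{X_{0j}}R,\quad \hat b_j=X_{gj},\quad \hat Y_{jk}=X_{jk}.$$
We call $\theta$ the *clock*.

**Definition 4.1 (Hard objective).** Let $D=\operatorname{diag}(1,\dots,N)$ and $C_0=N/2+1/(144a^2)$. Define
$$h(\theta,\chi)=C_0(\theta^2-\chi)+\frac{\theta\chi}6-\frac\chi4-\frac{\nu\theta}2+2a^2\chi^2,$$
$$f(X)=\tfrac12\|\hat Y\|_F^2-\langle\theta I-D,\hat Y\rangle+\|\hat b-\zeta/\Lambda\|^2-2\delta\mathbf 1^\top\hat b+K\|\zeta\|^2+h+dX_{gg}+\tfrac12\omega R^2d^2 .$$
We write $S(X)=-\nabla f(X)$.

Lemma B.1 shows that $f$ is a strongly convex least-squares objective, with Hessian eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$.

**Theorem 4.2.** There are absolute constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$. Each model in Definition 3.1 has a data set of $O(n^2)$ examples, with 2-sparse features and with all entries and $\lambda$ at most $n^C$ in magnitude, with the properties below. Suppose Assumptions 1 and 2 hold and $0<\eta\le n^{-C}$.

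1. Gradient flow and gradient descent on $L_1$ satisfy $L_1\ge\inf L_1+1$ up to time $n^{n/5}$.
2. So does SGD on $L_1$, with probability at least $1-e^{-n}$.
3. Gradient flow and gradient descent on $L_2$ satisfy $L_2\ge\inf L_2+1$ up to time $n^{n/5}$.

Parts 1 and 2 remain true if every data entry is changed by at most $n^{-C}$.

The last statement shows that the shared-encoder instance can be written with $O(\log n)$ bits per entry. The slowdown does not come from an exponentially small number hidden in the data or the initialization. After rescaling the problem to unit size, both the initialization radius and the unattained accuracy are inverse polynomial.

### 4.1 Main Technical Lemmas

We treat all the algorithms through one class of paths.

**Definition 4.3 (Admissible path).** A locally absolutely continuous path $X(t)\succeq0$ is *admissible* if $\operatorname{tr}X(0)\le N^2$ and
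$$\dot X=(S(X)+E)X+X(S(X)+E)^\top,\qquad \|E(t)\|\le N^{-1000}.$$

Gradient flow on $L_1$ corresponds to $X=UU^\top$ and $E=0$. A path on a finite interval extends to all times with $E=0$, since $f$ is coercive.

We eliminate the anchor by a Schur complement, and introduce a matrix driven by the clock:
$$P=X_{\bullet\bullet}-\frac{X_{\bullet0}X_{0\bullet}}{X_{00}}=\begin{pmatrix}x&b^\top\\ b&Y\end{pmatrix},\qquad M(\theta)=\begin{pmatrix}0&\delta\mathbf 1^\top\\ \delta\mathbf 1&\theta I-D\end{pmatrix}.$$
Let $t_*\le\infty$ be the first time at which $\tau=1/2$, and let $t_0=t_*+N/\omega$.

**Lemma 4.4 (Reduced dynamics).** Every admissible path satisfies the following.

1. For $t\le t_*$, we have $\operatorname{tr}X_{\bullet\bullet}\le N^2$.
2. On $[t_*,t_0]$, we have $\frac12\le\tau\le2$, $-\nu/4\le\theta\le1+1.1\nu$ and $\|P\|\le e^{-1/(3\omega)}$.
3. After $t_0$, as long as $|\theta|\le N$, $\|Y\|\le2N$ and $x\le1$, we have $\frac12\le\tau\le2$ and
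$$\dot P=AP+PA^\top,\qquad A=M(\theta)-P+xe_ge_g^\top+O(N^{-44}),\tag{4.1}$$
$$2\Lambda^2\dot\theta=\operatorname{tr}Y-\tfrac12(\theta^2-\theta-\nu)+O(N^{-33}).\tag{4.2}$$

The second lemma divides the reduced dynamics into stages. During stage $r$, exactly $r$ slots are in use. Put $T=100\Lambda^2/\nu$.

**Lemma 4.5 (One stage).** Suppose $t_0<\infty$. There are times $t_0<t_1<\cdots$, possibly infinite from some index on, such that the following holds for each $r\le N/2$ with $t_r<\infty$.

On $[t_r,t_{r+1})$, we have $-\nu\le\theta\le r+2$, $\|Y\|\le2N$ and $x\le1$. For all $i$ and all finite $t_0\le t'\le t\le t_{r+1}$,
$$\lambda_i(P(t))\le2e^{3\nu(t-t')}\lambda_i(P(t')).\tag{4.3}$$
The quantity $\ell_r=-\log\lambda_{r+1}(P(t_r))$ is at least $N^{100}/4$. If $t_{r+1}<\infty$, there is a *waiting time* $W_r$ with
$$\frac{\ell_r}{4\nu}\le W_r\le t_{r+1}-t_r\le W_r+T,\tag{4.4}$$
$$\lambda_{r+2}(P(t_{r+1}))\le e^{-\kappa W_r/2},\qquad \lambda_{r+3}(P(t_{r+1}))\le e^{-W_r/2}.\tag{4.5}$$

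## 5 Proof Techniques

### 5.1 Key Facts

Two standard facts put the theorem in context. They are not used in its proof.

**Fact 1 (The landscape is benign).** Let $F$ be convex and twice differentiable with $H$-Lipschitz gradient. Let $L(Z)=\frac12F(ZZ^\top)$, where $Z$ has at least as many columns as rows. If $\|\nabla L\|_F\le\epsilon$ and $\nabla^2L\succeq-\epsilon I$, then for every $X^*\succeq0$,
$$F(ZZ^\top)-F(X^*)\le O\big(\epsilon+(H\epsilon^2)^{1/3}\big)\operatorname{tr}X^*+\epsilon\|Z\|_F .$$

To see this, let $(\mu,v)$ be the top eigenpair of $-\nabla F$, and suppose $\mu>0$. Then $\|Z^\top v\|\le\epsilon/\mu$, so some unit vector $w$ has $\|Zw\|\le\epsilon/\mu$. The curvature along $vw^\top$ is at most $-\mu+2H\epsilon^2/\mu^2$. This bounds $\mu$, and convexity gives the claim.

Fact 1 applies to $L_1$, and to $L_2$ with the factors stacked when $m\ge2n$. On our instances, any method that finds approximate second-order stationary points, such as that of Jin et al. (2017), therefore succeeds in polynomial time.

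**Fact 2 (Diagonal dynamics are fast).** If $\dot x_j=-2x_j\partial_jF(x)$ with $F$ convex, then for every $x^*\ge0$,
$$\frac{d}{dt}\sum_j(x_j-x_j^*\log x_j)\le-2\big(F(x)-F(x^*)\big).$$
The error is thus $O(1/t)$, with only logarithmic dependence on a small initialization.

### 5.2 Proof Overview of Technical Lemmas

**The clock.** Slot $j$ has growth rate $\theta-j$. When slots $1,\dots,r$ are filled, (4.2) stops the clock near $r+1+\nu$. Slot $r+1$ then grows at the small rate $\nu$, while the later slots decay at a constant rate. Once slot $r+1$ fills, the clock advances by one.

**The gate.** This behavior needs a potential that is non-convex in $\theta$. We obtain it from a convex function of $X$, because $\chi\approx\theta^2$ while the anchor–gate block is nearly of rank one. The price is a descent direction that increases the rank of this block, namely the gate. If the gate ever grew large, the construction would collapse.

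The coupling $\delta$ prevents this. At each saddle it mixes the gate with the next slot, so the unstable direction lies almost entirely in that slot and the gate decays at rate about $\kappa$. The slot thus takes the hidden direction that the gate needed, and only much smaller directions remain. This exchange has no counterpart in Fact 2.

### 5.3 Proof Sketch of Theorem 4.2

During a wait of length $W_r$, the eigenvalue needed two stages later falls to $e^{-W_r/2}$. It can recover only at rate $3\nu$. Allowing for the stage in between, this gives $\ell_{r+2}=\Omega(N^2)\,\ell_r$. Each stage lowers $f$ by about $1/12$, and about $N$ stages are needed to approach the optimum.

Discretization and sampling errors multiply $U$ from the left, so they can be absorbed into $E$. Weight decay makes two encoders agree exponentially fast, which reduces $L_2$ to the shared case.

## 6 Conclusion and Future Work

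Full over-parameterization and a strongly convex loss do not guarantee polynomial-time training without added noise. Our result is a worst-case statement with large polynomial scales, and it leaves two directions open.

- Our examples reveal one functional of the output at a time, and the two-encoder instance uses strong weight decay. We do not know whether exponential time is possible with fully observed outputs.
- The proof covers small step sizes. It does not address large steps, momentum or coordinate-wise adaptive methods.

# Appendix

## A Proof of the Main Theorem

### A.1 A Lower Bound for Admissible Paths

Our comparison point is
$$X^\circ=(Re_0+\Lambda Ne_g)(Re_0+\Lambda Ne_g)^\top+\sum_{j=1}^N(N-j)e_je_j^\top .$$

**Lemma A.1.** For $t\le N^{N/4}$, every admissible path satisfies $\operatorname{tr}X\le3R^2$ and $f(X)\ge f(X^\circ)+N/25$.

*Proof.* Suppose $t_{r+2}<\infty$ and $r+2\le N/2$. By (4.5), $\ell_{r+2}\ge\kappa W_{r+1}/2$. Applying (4.3) to the second bound in (4.5) gives
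$$\ell_{r+2}\ge\frac{W_r}2-3\nu(W_{r+1}+T)-\log2\ge\frac{W_r}4-\frac{6\nu}{\kappa}\ell_{r+2}.$$
Since $\nu/\kappa=N^8$ and $W_r\ge N^{10}\ell_r/4$, we get $\ell_{r+2}\ge N^2\ell_r/112$. For $r^*=2\lfloor N/4\rfloor$, it follows that
$$t_{r^*+1}\ge(N^2/112)^{\lfloor N/4\rfloor}>N^{N/4}.$$
This also holds if some earlier $t_r$ is infinite. Hence $-\nu\le\theta\le N/2+2$ throughout the required interval, and the trace bound follows from Lemmas 4.4 and 4.5.

Next define
$$F(\theta)=\frac{\theta^3}6-\frac{\theta^2}4-\frac{\nu\theta}2-\frac12\sum_{j=1}^N(\theta-j)_+^2,\qquad G_r(\theta)=\frac{\nu-(\theta-r)(\theta-r-1)}2 .$$
On $[r,r+1]$ we have $F'=-G_r<0$. Thus $F$ decreases on $[0,N]$, and $F(r)=-r/12-\nu r/2$. In particular,
$$f(X^\circ)=F(N)+2a^2N^4=-N/12+o(1).$$

For $X\succeq0$, the first two terms of $f$ sum to at least $-\frac12\sum_j(\theta-j)_+^2$. The next three sum to at least $-2N\delta^2$.

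Before $t_*$, we have $|\theta|\le N/\Lambda$, $h=o(1)$ and $d\ge0$. So $f\ge-o(1)$.

After $t_*$, substituting $\chi=\theta^2/\tau+x/\Lambda^2$ gives
$$h+dX_{gg}=\frac{\theta^3}6-\frac{\theta^2}4-\frac{\nu\theta}2+O(\Lambda^2N^2|d|)+o(1).$$
The term $\frac12\omega R^2d^2$ absorbs the error in $d$ up to $o(1)$. Therefore $f\ge F(\theta)-o(1)\ge-N/24-1$. ∎

### A.2 Proof of Theorem 4.2

By Lemma B.1, we can choose the data so that $L_1(U)=\frac12f(UU^\top)+\text{const}$. Then $-\nabla L_1=S(UU^\top)U$. Since $m\ge n$, the matrix $X^\circ$ is attainable.

On $\{\operatorname{tr}X\le4R^2\}$, the map $S$, its single-example estimates and their derivatives are bounded by $N^{O(1)}$. In each case below, Lemma A.1 applied to the path constructed so far keeps the next segment inside this region.

**Step 1: the shared encoder.** Gradient flow is admissible. For the discrete methods, suppose a block of steps of total time $h'$ maps $U$ to $(I+h'B)U$, where
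$$\|B-S(UU^\top)\|\le N^{-1001}.$$
Interpolate by $U(s)=(I+sB)U$, so that $\dot U=B(I+sB)^{-1}U(s)$. The resulting Gram path is admissible if $h'\le2N^{-C_1}$ for a large absolute constant $C_1$. Gradient descent is the case of one step per block.

For SGD, use blocks of $J=\lceil N^{-C_1}/\eta\rceil$ steps. Up to an error $h'N^{O(1)}$, the matrix $B$ is the average of $J$ independent unbiased estimates of $S$ at the start of the block. By Hoeffding's inequality, the required accuracy fails with probability at most $2n^2\exp(-JN^{-O(1)})$. This is below $e^{-N^2}$ when $C$ is large. A union bound covers all $O(N^{N/4+C_1})$ blocks, and the loss changes by $o(1)$ within each block.

Changing the data by $n^{-C}$ changes $S$ and $f$ by $N^{O(1)-C}$ on the region above, which is absorbed into $E$ and the gap. Since $N^{N/4}\ge n^{n/5}$, parts 1 and 2 and the robustness claim follow.

**Step 2: two encoders.** Use Lemma B.1 to realize $f(X)-\lambda\operatorname{tr}X$. Include each example in both orders $(p,q)$ and $(q,p)$, with half the weight. Put
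$$U=\frac{U_1+U_2}2,\qquad \Delta=\frac{U_1-U_2}2,\qquad X=UU^\top .$$
The symmetric part of $U_1U_2^\top$ is $X-\Delta\Delta^\top$, and its skew part is $\Delta U^\top-U\Delta^\top$. Up to a constant,
$$L_2=f(X-\Delta\Delta^\top)+2\lambda\|\Delta\|_F^2+f_{\rm sk}(\Delta U^\top-U\Delta^\top),$$
where $f_{\rm sk}\ge0$ is a quadratic form that does not depend on $\lambda$. Gradient flow becomes
$$\dot U=\tilde SU-\Xi\Delta,\qquad \dot\Delta=-(\tilde S+2\lambda I)\Delta+\Xi U,$$
with $\tilde S=S(X-\Delta\Delta^\top)$ and $\Xi=-\nabla f_{\rm sk}$. Gradient descent is the Euler scheme for this system.

On $\{\operatorname{tr}X\le4R^2,\ \|\Delta\|\le N\}$, there is $H=N^{O(1)}$, independent of $\lambda$, such that
$$\|\tilde S\|,\ \|\Xi\|,\ \|U\|\le H,\qquad \|\Xi U\|,\ \|\tilde S-S(X)\|\le H\|\Delta\| .$$
Take $\lambda=(NH)^{10}$ and $\eta\le\lambda^{-2}$, and let $\psi=\|\Delta\|/\sigma_n(U)$. One step multiplies $\|\Delta\|$ by at most $1-\eta\lambda$, and $\sigma_n(U)$ by at least $1-\eta H(1+\psi)$. By induction,
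$$\psi,\ \|\Delta\|\le n^3e^{-\lambda t/2}.$$
The same bounds hold for the flow.

Up to the first iterate after time $\lambda^{-1/2}$, the matrix $U$ moves by $o(1)$. Hence $\operatorname{tr}X\le N^2$ and $f(X)\ge-o(1)$ on that interval.

After that iterate, interpolate linearly. Since $U$ has full row rank, $\dot X=BX+XB^\top$ with $B=\dot UU^+$, where $U^+$ is the pseudoinverse. Moreover,
$$\|B-S(X)\|\le N^{O(1)}(\eta+\psi+\|\Delta\|)\le N^{-1000}.$$
The path is therefore admissible from that iterate on.

Finally, convexity gives $L_2\ge f(X)+\langle S(X)+2\lambda I,\Delta\Delta^\top\rangle\ge f(X)$, while $\inf L_2\le f(X^\circ)$. Lemma A.1 proves part 3. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Realization).** Let $0\le\lambda\le N^{O(1)}$. Up to an additive constant, $f(X)-\lambda\operatorname{tr}X$ equals $\frac12\sum_i(p_i^\top Xq_i-c_i)^2$ on symmetric matrices, for $O(n^2)$ examples with 2-sparse features and entries bounded by $N^{O(1)}$. The features do not depend on $\lambda$. The Hessian eigenvalues lie between $N^{-O(1)}$ and $N^{O(1)}$.

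*Proof.* Put $\beta=\hat b-\zeta/\Lambda$. The homogeneous quadratic part of $f$ is
$$\tfrac12\|\hat Y-\theta I\|_F^2+\|\beta\|^2+K\|\zeta\|^2+\Big(a\chi+\frac\theta{12a}\Big)^2+\Big(a\chi-\frac{\Lambda^2\tau}{2a}\Big)^2+\Big(\frac{\omega R^2}2-\frac{\Lambda^4}{4a^2}\Big)\tau^2 .$$
Using half of $\|\beta\|^2$, write
$$\tfrac12(\hat Y_{jj}-\theta)^2+\tfrac12\beta_j^2=\tfrac14\sum_\pm(\hat Y_{jj}-\theta\pm\beta_j)^2 .$$
Every square now has the required form. Indeed,
$$\hat Y_{jj}-\theta\pm\beta_j=\Big(e_j\mp\frac{e_0}{R\Lambda}\Big)^{\!\top}X(e_j\pm e_g),$$
$$u^2X_{gg}-v^2X_{00}=(ue_g+ve_0)^\top X(ue_g-ve_0),$$
and each remaining linear form involves at most two entries of one row.

These forms determine $\zeta,\tau,\chi,\theta,\hat b,\hat Y$ in turn, with polynomially bounded coefficients. This gives the Hessian bounds. The unconstrained minimizer $X^\natural$ of $f-\lambda\operatorname{tr}$ therefore has norm $N^{O(1)}$, and we set $c_i=p_i^\top X^\natural q_i$. ∎

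We also use some standard linear algebra. If $\dot P=AP+PA^\top$ with $P\succeq0$, then $P(t)=\Phi P(t')\Phi^\top$, where $\Phi$ is the propagator of $\dot u=Au$. Consequently,
$$\lambda_i(P(t))\le\|\Phi\|^2\lambda_i(P(t')),\qquad \lambda_i(P(t))\le\sigma_i(\Phi)^2\|P(t')\|,\tag{B.1}$$
$$\sum_{j\le i}\log\sigma_j(\Phi)\le\int_{t'}^t\sum_{j\le i}\lambda_j(\operatorname{sym}A).\tag{B.2}$$

**Lemma B.2 (Schur complements).** Partition such a $P$ with an $r\times r$ block $P_{11}\succ0$. Let $\Gamma=P_{21}P_{11}^{-1}$ and $Q=P_{22}-\Gamma P_{12}$.

1. $\dot Q=A'Q+QA'^\top$, where $A'=A_{22}-\Gamma A_{12}$.
2. $\lambda_{r+i}(P)\le\lambda_i(Q)$.
3. If $\|\Gamma\|\le1$, then $\lambda_{r+1}(P)\ge\frac14\min\{\lambda_{\min}(P_{11}),\|Q\|\}$.

*Proof.* Let $V=(-\Gamma\ \ I)$. Then $Q=VPV^\top$ and $VP=(0\ \ Q)$, so $\dot VPV^\top=0$. This gives part 1. Part 2 holds because $P-\operatorname{diag}(0,Q)$ has rank $r$. For part 3, $P$ is congruent to $\operatorname{diag}(P_{11},Q)$ through a matrix whose inverse has norm at most $1+\|\Gamma\|$. ∎

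## C Proof of the Reduced Dynamics

### C.1 Key Calculations

For slots $j,k$, differentiating $f$ gives
$$S_{00}=\omega d+\frac{X_{gg}}{R^2},\qquad S_{0g}=\frac{\operatorname{tr}\hat Y-h_\theta}{2R\Lambda},\qquad S_{0j}=\frac{-K\zeta_j+\beta_j/\Lambda}R,$$
$$S_{gg}=-d-\frac{h_\chi}{\Lambda^2},\qquad S_{gj}=\delta-\beta_j,\qquad S_{jk}=(\theta I-D-\hat Y)_{jk},$$
where
$$h_\theta=2C_0\theta+\frac\chi6-\frac\nu2,\qquad h_\chi=-C_0+\frac\theta6-\frac14+4a^2\chi .$$

Suppose $\tau\le2$, $|\theta|\le N$, $\|\zeta\|\le N$ and $\operatorname{tr}X_{\bullet\bullet}\le N^{90}$. The $(0,0)$ entry of Definition 4.3 then reads
$$\dot\tau=2\omega\tau(1-\tau)+O(N^{-500}).\tag{C.1}$$
If also $\|\zeta\|\le1$, $\|\hat b\|\le N$, $\|\hat Y\|\le3N$ and $\chi\le5N^2$, the $(j,0)$ entries read
$$\dot\zeta=-K\tau\zeta+O(N^{42}).\tag{C.2}$$
The largest term in this error is $S_{jg}\Lambda\theta$.

### C.2 Proof of Lemma 4.4

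**Step 1: before $t_*$.** While $\tau\le\frac12$ and $\operatorname{tr}X_{\bullet\bullet}\le2N^2$, we have $\theta=O(N/\Lambda)$ and $\|\zeta\|=O(N)$. Dropping the nonpositive terms $-\|\hat Y\|_F^2$ and $-2\|\hat b\|^2$ gives
$$\langle S_{\bullet\bullet},X_{\bullet\bullet}\rangle\le-(\tfrac12-o(1))\operatorname{tr}X_{\bullet\bullet}.$$
Also,
$$S_{0\bullet}X_{\bullet0}=\tfrac12\theta(\operatorname{tr}\hat Y-h_\theta)-K\|\zeta\|^2+\zeta^\top\beta/\Lambda\le O(N^{-37}).$$
Thus $\frac d{dt}\operatorname{tr}X_{\bullet\bullet}\le-0.9\operatorname{tr}X_{\bullet\bullet}+O(N^{-37})$. This proves part 1.

Now assume $t_*<\infty$. By (C.1), $t_*\ge0.9/\omega$. On $[N,t_*]$, we have $\operatorname{tr}X_{\bullet\bullet}=O(N^{-37})$, and therefore $S=-\operatorname{diag}(0,d,D)+o(1)$. By (B.2), the product $\lambda_1(X)\lambda_2(X)$ decays there at rate at least $0.9$.

For a unit vector $v$ on the indices $\bullet$, the number $X_{00}v^\top Pv$ is the determinant of a two-dimensional compression of $X$. Hence $X_{00}\|P\|\le\lambda_1(X)\lambda_2(X)$, and
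$$\|P(t_*)\|\le e^{-1/(2\omega)}.$$
We also have $\theta(t_*)=o(\nu)$. By (C.1), $\tau\ge\frac14$ during the last $0.4/\omega$ time units before $t_*$. So (C.2) gives $\|\zeta(t_*)\|\le N^{-100}$.

**Step 2: the equations after $t_*$.** Assume $|\theta|\le N$, $\|Y\|\le2N$ and $x\le1$. Equations (C.1) and (C.2) preserve $\tau\ge\frac12$ and $\|\zeta\|\le N^{-100}$, and they give
$$-O(N^{-400})\le d\le e^{-\omega(t-t_*)}+O(N^{-400}).\tag{C.3}$$
The definition of $P$ yields
$$\hat Y=Y+O(N^{-200}),\qquad \hat b=b+O(N^{-59}),\qquad \chi=\theta^2/\tau+x/\Lambda^2 .$$
Furthermore, $h_\chi/\Lambda^2=O(N^{-44})$ and $\|X_{\bullet0}S_{0\bullet}\|/X_{00}=O(N^{-600})$. By Lemma B.2(1), equation (4.1) holds with the additional term $-d\,e_ge_g^\top$ in $A$.

The $(g,0)$ entry of Definition 4.3 gives
$$\dot\theta=\frac{\tau(\operatorname{tr}\hat Y-h_\theta)}{2\Lambda^2}+(S_{gg}+S_{00})\theta+O(N^{-138}).$$
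Substituting $h_\theta$, $h_\chi$ and $\chi$, we obtain
$$\dot\theta=-\Big(1-\omega-\frac{C_0}{\Lambda^2}\Big)d\,\theta+\frac{\tau(\operatorname{tr}Y+\nu/2)-(\theta^2-\theta)/2+O(N^{-33})}{2\Lambda^2}.\tag{C.4}$$

**Step 3: up to $t_0$.** While $\|P\|\le N^{-50}$, the right side of (C.4) is positive near $\theta=-\nu/4$ and negative near $\theta=1+1.1\nu$. So $\theta$ stays between these values, and then $\lambda_1(\operatorname{sym}A)\le1.5\nu$. It follows that
$$\|P\|\le\exp\Big(-\frac1{2\omega}+\frac{3\nu N}\omega\Big)\le e^{-1/(3\omega)}\qquad\text{on }[t_*,t_0].$$
This proves part 2. After $t_0$, (C.3) gives $d=O(N^{-400})$, and part 3 follows from Step 2. ∎

## D The Analysis of One Stage

### D.1 Technical Lemmas

Let $y_j=Y_{jj}$ and $s_j=\theta-j-y_j$, and let $Z$ be the off-diagonal part of $Y$. Call slot $j$ *settled* if $|s_j|\le\nu N^{-3/2}$. We work under the conditions
$$|\theta|\le N,\qquad \|Y\|\le2N,\qquad x\le N^2\kappa,\qquad \max_js_j\le1.3\nu.\tag{H}$$
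They hold strictly at $t_0$. Section D.2 improves each of them strictly, so by continuity they hold throughout.

**Lemma D.1.** As long as (H) has held since $t_0$, we have $\dot\theta=O(N^{-78})$ and the following.

1. $\|Z\|_F=O(N^3\kappa)$.
2. If $y_j\ge\kappa/400$, then $\dot y_j=2y_j\big(s_j+O(\nu/N^2)\big)$.
3. $\dot x\le2N\delta^2-\|b\|^2$.
4. Inequality (4.3) holds.

*Proof.* The bound on $\dot\theta$ is immediate from (4.2). Put $v=\delta\mathbf 1-b$. By (4.1),
$$\dot Y=(\theta I-D-Y)Y+Y(\theta I-D-Y)+vb^\top+bv^\top+O(N^{-43}),$$
$$\dot x=2v^\top b+O(N^{-43}).$$
Part 3 follows from $2\delta\mathbf 1^\top b\le N\delta^2+\|b\|^2$.

Since $\|b\|^2\le x\|Y\|$, we have $\|v\|\|b\|=O(N^3\kappa)$. For $j<k$, the coefficient of $Z_{jk}$ in its own equation is
$$2\theta-j-k-2y_j-2y_k\le2s_j-1\le-\tfrac34 .$$
Therefore $\frac d{dt}\|Z\|_F\le-\frac34\|Z\|_F+2\|Z\|_F^2+O(N^3\kappa)$. This proves part 1.

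The diagonal equations are
$$\dot y_j=2s_jy_j-2(Z^2)_{jj}+2\delta b_j-2b_j^2+O(N^{-43}).$$
Here $b_j^2\le N^2\kappa y_j$, which gives $\delta|b_j|\le\nu y_j/N^2+N^4\kappa^2$. Also $(Z^2)_{jj}=O(N^6\kappa^2)=O(\nu\kappa/N^2)$. This proves part 2.

Finally, $\lambda_1(\operatorname{sym}A)\le1.3\nu+\|b\|+o(\nu)$. Part 3 gives $\int_{t'}^t\|b\|^2\le N^2\kappa+2N\delta^2(t-t')$. Using $\|b\|\le N\|b\|^2/\nu+\nu/N$, we get
$$\int_{t'}^t\|b\|\le o(1)+o(\nu)(t-t').$$
Part 4 now follows from (B.1) and (B.2). ∎

By part 2 and the bound on $\dot\theta$, a settled slot remains settled while $\theta-j\ge0.8\nu$.

In stage $r$, we apply Lemma B.2 with $P_{11}=Y_r$, the block of slots $1,\dots,r$. For $r=0$, we take $Q=P$ and omit all terms involving $Y_r$ or $\Gamma$.

**Lemma D.2.** Under the hypothesis of Lemma D.1, if $Y_r\succeq\frac\nu2I$, then
$$\sum_{j>r}y_j\le\operatorname{tr}Q+o(\kappa),\qquad \|\Gamma\|^2\le\frac{x+o(\kappa)}{\lambda_{\min}(Y_r)}=o(1),\tag{D.1}$$
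$$\dot x\le2N\delta^2-\lambda_{\min}(Y_r)\,(x-Q_{gg}).\tag{D.2}$$

*Proof.* Consider $P_{22}-Q=\Gamma Y_r\Gamma^\top$. Its gate entry is at most $x$. Its other diagonal entries sum to at most $2\|Z\|_F^2/\nu=o(\kappa)$. This gives (D.1). The gate entry equals $b_{\le r}^\top Y_r^{-1}b_{\le r}\le\|b\|^2/\lambda_{\min}(Y_r)$, so Lemma D.1(3) gives (D.2). ∎

### D.2 Proof of Lemma 4.5

We show by induction that $\ell_r\ge N^{100}/3-rT$, which is at least $N^{100}/4$. For $r\ge1$, we also show that at time $t_r$ the slots $j<r$ are settled and
$$\theta-r\in[0.9\nu,1.1\nu],\qquad \kappa/300\le y_r\le\kappa,\qquad x\le\kappa.\tag{D.3}$$
For $r=0$, Lemma 4.4(2) supplies the starting conditions and Step 1 is skipped.

**Step 1: slot $r$ fills.** Over any time of order $\nu^{-1}\log N$, the clock moves by $o(\nu)$. By Lemma D.1(2), $y_r$ follows a logistic equation with rate $\theta-r+O(\nu/N^2)$. So slot $r$ settles within time $O(\nu^{-1}\log N)$. By Lemma D.1(3), $x=O(N\kappa\log N)$ during this time.

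**Step 2: the clock advances.** While $\theta\ge r+0.8\nu$, the first $r$ slots stay settled and $Y_r\succeq\frac\nu2I$. For $t\le t_r+T$, inequality (4.3) and Lemma B.2(3) give
$$\|Q\|\le8e^{3\nu T-\ell_r}\le e^{-N^{99}}.\tag{D.4}$$
Whenever $\operatorname{tr}Q\le\kappa$, (D.1) gives $\operatorname{tr}Y=\sum_{j\le r}(\theta-j)+o(\nu)$. Equation (4.2) then becomes
$$2\Lambda^2\dot\theta=G_r(\theta)+o(\nu),\qquad G_r(\theta)=\frac{\nu-(\theta-r)(\theta-r-1)}2.\tag{D.5}$$
We have $G_r\ge\nu/25$ on $[r-\nu/4,\ r+1+0.9\nu]$, and $G_r(r+1+1.1\nu)\le-\nu/20$. So at some time $t_r'\le t_r+T$, the quantity
$$\mu=\theta-r-1$$
lies in $[0.9\nu,1.1\nu]$. It stays there as long as $\operatorname{tr}Q\le\kappa$.

Up to $t_r'$, inequality (D.2) preserves $x=O(N\kappa\log N)$. For $r\ge1$, the clock spends at least $N^{70}$ time units above $r+0.6$ before $t_r'$, and there $Y_r\succeq\frac12I$. By (D.2), $x(t_r')\le5N\delta^2=o(\kappa)$. For $r=0$, this bound follows from (D.4).

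**Step 3: the wait.** Let $t_{r+1}$ be the first time after $t_r'$ at which $\operatorname{tr}Q=\kappa/100$, and put $W_r=t_{r+1}-t_r'$.

During the wait, (D.2) gives $x\le\kappa/100+o(\kappa)$. By (D.1), $\|\Gamma\|^2=O(\kappa)$, so $\delta\|\Gamma\mathbf 1\|=o(\kappa)$. Lemma B.2(1) shows that $Q$ is driven by
$$A'=M(\theta)_{22}-Q+xe_ge_g^\top-\delta\Gamma\mathbf 1e_g^\top+O(N^{-44}).$$
In particular,
$$\|A'-M(\theta)_{22}\|\le0.03\kappa.\tag{D.6}$$

Consider a solution of $\dot u=A'u$. Write $u=(w,z,\rho)$, where $w$ is the gate coordinate, $z$ is slot $r+1$, and $\rho$ collects the later slots. Without the error in (D.6), the equations are
$$\dot w=\delta z+\delta\mathbf 1^\top\rho,\qquad \dot z=\delta w+\mu z,\qquad \dot\rho=\delta w\mathbf 1-D'\rho,\qquad D'\succeq\tfrac12I .$$
Let $\varepsilon=\delta/\nu=N^{-4}$, so that $\varepsilon\delta=\varepsilon^2\nu=\kappa$. Define
$$J_1(u)=w^2-z^2-2\varepsilon wz+\|\rho\|^2,\qquad J_2(u)=\|\rho\|^2-w^2-z^2 .$$
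For the error-free equations,
$$\tfrac12\dot J_1=-\kappa w^2-(\mu+\kappa)z^2-\varepsilon\mu wz+\delta(2w-\varepsilon z)\mathbf 1^\top\rho-\rho^\top D'\rho .$$
The two cross terms satisfy
$$\varepsilon\mu|wz|\le\tfrac\mu2z^2+0.55\kappa w^2,\qquad \delta\,|(2w-\varepsilon z)\mathbf 1^\top\rho|\le\tfrac14\|\rho\|^2+o(\kappa)\|u\|^2 .$$
Including the error in (D.6), we obtain
$$\dot J_1\le-0.8\kappa\|u\|^2\le-\tfrac\kappa2J_1.\tag{D.7}$$
Similarly,
$$\dot J_2\le-\|\rho\|^2+O(\nu)\|u\|^2\le-\tfrac12J_2.\tag{D.8}$$

**Step 4: the end of the wait.** Suppose $t_{r+1}<\infty$, and let $\Phi$ be the propagator of $A'$ over the wait.

The initial vectors whose final $z$-coordinate vanishes form a subspace of codimension one. On it, (D.7) gives
$$\|\Phi u\|^2=J_1(\Phi u)\le2e^{-\kappa W_r/2}\|u\|^2 .$$
Hence $\sigma_2(\Phi)^2\le2e^{-\kappa W_r/2}$. Requiring the final $w$-coordinate to vanish as well, (D.8) gives $\sigma_3(\Phi)^2\le e^{-W_r/2}$.

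Combining these bounds with (B.1), (D.4) and Lemma B.2(2) proves (4.5). The same combination gives $\lambda_{r+2}(P(t_{r+1}))\le16e^{3\nu T-\ell_r}$, so $\ell_{r+1}\ge\ell_r-T$.

The matrix $Q$ is a sum of terms $uu^\top$, where each $u$ solves $\dot u=A'u$. With $k=r+1$, the sum of the corresponding values of $J_1$ is
$$\operatorname{tr}Q-2Q_{kk}-2\varepsilon Q_{gk}.$$
By (D.7) this quantity does not increase, and by (D.4) it starts at $o(\kappa)$. Since $\operatorname{tr}Q=\kappa/100$ at $t_{r+1}$, we get $y_{r+1}\ge Q_{kk}\ge\kappa/300$. Together with (D.1) and Steps 2 and 3, this establishes (D.3) for $r+1$.

Lemma B.2(3) and (4.3) now give
$$\frac{\kappa}{1200}\le\lambda_{r+1}(P(t_{r+1}))\le2e^{3\nu(T+W_r)-\ell_r}.$$
Since $\ell_r\ge N^{100}/4$, it follows that $W_r\ge\ell_r/(4\nu)$. This proves (4.4).

It remains to improve (H). Throughout the stage, we have shown that $-\nu\le\theta\le r+1+1.1\nu$ and $x=O(N\kappa\log N)$. Every $s_j$ is at most $1.2\nu$, because each slot is either settled or has $\theta-j\le1.2\nu$. Lemma D.1(2) prevents any $y_j$ from reaching $N$, so $\|Y\|\le N+1$. All the conditions in (H) therefore hold strictly, which completes the induction. ∎
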